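\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}

\newcommand{\ve}{\varepsilon}
\newcommand{\E}{{\rm E}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\Id}{{\rm Id}}
\newcommand{\Sy}{\mathbb{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{How much of the design can be conditioned on in high-dimensional regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear model with $n$ observations, $p \ge \gamma n$ standard normal covariates, where $\gamma>1$, and a bounded coefficient vector that need not be sparse. The residual variance can be estimated with mean squared error of order $p/n^2$, yet it cannot be estimated consistently conditionally on the design matrix, which is ancillary. This paper determines where the transition occurs. Over all functions of the design that take $M$ values, the largest conditional minimax risk is shown to be of exact order $\min\{1,(p/n^2)M^{4/n^2}\}$. Hence one can condition on any $O(n^2)$ bits of the design without changing the rate, and consistency is first lost when $\log M$ is about $(n^2/4)\log(n^2/p)$. The estimator must use the distribution of the design given the conditioning statistic: every estimator that is fixed in advance is made inconsistent by conditioning on $O(1+n^2/p)$ bits. The upper bound follows from a risk bound for general design distributions, which requires neither independent observations nor symmetry. In particular, when $p$ is proportional to $n$, root-$n$ estimation is possible under every known design distribution that has bounded mean square and bounded density per entry.
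\end{abstract}

\section{Introduction}

A statistic is called ancillary when its distribution is free of the unknown parameters, and the conditionality principle asks that a procedure be judged with such a statistic held at its observed value \citep{Cox}. In regression the design matrix is ancillary, and in low dimension it matters little whether one conditions on it. The examples of \citet{Brown} and \citet{Robins} show that this is not always so.

\citet{Azriel} gave a particularly simple example. Let $Y=X\beta+\sigma\ve$, where $X$ is an $n\times p$ matrix with $p\ge n$, no sparsity is assumed, and $\sigma^2$ is to be estimated. If the entries of $X$ are independent and standard normal, the estimator of \citet{Dicker} has mean squared error of order $p/n^2$, which is optimal \citep{Verzelen}. Azriel proved that no estimator is consistent conditionally on $X$. He also proved that the conditional error of Dicker's estimator is small on a set of designs of probability close to one, and concluded that the marginal distribution of an ancillary should not be ignored.

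Two questions are left by this example. The first is where conditioning should stop, an old question in the foundations of inference; see \citet[p.~32]{BNC} and \citet{Battey}. Every function of $X$ is ancillary, and the example treats only the constant function and $X$ itself. The second is whether the distribution of the ancillary helps in a procedure that has a conditional guarantee. The good set of designs in Azriel's theorem depends on the unknown $\beta$, so one cannot tell whether the observed design belongs to it.

Both questions are answered here. Let $C$ be a function of $X$ that takes at most $M$ values, and require a bound on the error that holds given $C$, for all parameter values at once. For the least favourable $C$, the best possible mean squared error is shown to be of order
\begin{equation}\label{eq:rate}
r(n,p,M)=\min\left\{1,\ \frac{p}{n^2}\,M^{4/n^2}\right\}.
\end{equation}
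When $p$ is proportional to $n$, the root-$n$ rate therefore survives conditioning on any summary of the design that uses a bounded number of bits per entry, however the summary was formed. On the other hand, for each estimator, Dicker's included, there is a summary of only $O(n)$ bits given which that estimator is inconsistent. The gap between $n$ and $n^2$ bits is closed only by using the distribution of $X$ given $C$.

The distribution of $X$ given an arbitrary $C$ has no usable structure, and so an estimator is needed for nearly arbitrary design distributions. The available results for fixed, dense $\beta$ rest either on independent rows \citep{Dicker,DickerE,Verzelen,Kong,Chen} or on rotational invariance, as in \citet{Janson}, who condition on the singular values of $X$. Theorem \ref{thm:law} below assumes neither. It bounds the risk in terms of a single quantity, a R\'enyi divergence between the design distribution and the normal one.

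The estimator is a quadratic form in $Y$, in the tradition of \citet{Rao} and \citet{Donoho}. Its weights come from a least favourable covariance that is chosen against the design distribution. \citet{Pathak} used this device to estimate the vector $\beta$ under general random designs. The main new ingredient here is a lower tail bound for the information about $\sigma^2$, which holds at speed $n^2$ and has the sharp exponent. The lower bounds combine Azriel's two normal priors with the random coding argument of \citet{Shannon}.

\section{Preliminaries}

The model is
\begin{equation}\label{eq:model}
Y=X\beta+\sigma\ve,\qquad \ve\sim N(0,I),\qquad \theta=(\beta,\sigma^2)\in\Theta=\{\|\beta\|\le 1,\ 0\le \sigma^2\le 1\},
\end{equation}
where $\ve$ is independent of $X$, and $(X,Y)$ is observed. Let $\Gamma$ be the distribution of an $n\times p$ matrix with independent $N(0,1)$ entries. Unless stated otherwise, $X\sim\Gamma$. For any known distribution $Q$ of $X$, let
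\[
R(Q)=\inf_{\hat\sigma^2}\sup_{\theta\in\Theta}\E_{Q,\theta}(\hat\sigma^2-\sigma^2)^2\le 1 .
\]

An {\em ancillary} will mean a measurable function $C=C(X)$ with finitely many values. Let $Q_c$ be the distribution of $X$ given $C=c$. The conditional minimax risk is
\[
R(C)=\sum_c \pr(C=c)R(Q_c)=\inf_{\hat\sigma^2}\E\left[\sup_{\theta\in\Theta}\E_\theta\{(\hat\sigma^2-\sigma^2)^2\mid C\}\right].
\]
It does not decrease when $C$ is refined. It has two interpretations:
\begin{itemize}
\item It is the best accuracy that can be guaranteed within the reference set of designs that share the observed value of $C$.
\item It is the ordinary minimax risk when the parameter may depend on the design, in an arbitrary way, through $C$.
\end{itemize}
Let $\bar R(n,p,M)$ be the supremum of $R(C)$ over all ancillaries with at most $M$ values. The main result is the following.

\begin{theorem}\label{thm:main}
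Let $\gamma>1$. There are constants $k>0$ and $n_0$ depending only on $\gamma$, and an absolute constant $K$, such that for all $n\ge n_0$, $p\ge\gamma n$ and $M\ge1$,
\[
k\,r(n,p,M)\le \bar R(n,p,M)\le K\,r(n,p,M).
\]
The upper bound holds for all $p\ge n\ge 4$.
\end{theorem}

Two thresholds can be read off \eqref{eq:rate}.

\begin{corollary}
Let $n\to\infty$ with $p\ge\gamma n$ and $p=o(n^2)$. The unconditional rate $p/n^2$ is attainable given every ancillary with $M$ values if and only if $\log M=O(n^2)$. Uniformly consistent estimation is possible given every such ancillary if and only if
$\log(n^2/p)-4n^{-2}\log M\to\infty$.
\end{corollary}

In what follows, $k$ and $K$ are positive constants that may change from line to line. The Euclidean norm, which for matrices is the Frobenius norm, is $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$. The operator and nuclear norms are $\|\cdot\|_{op}$ and $\|\cdot\|_*$, and $s_1\ge s_2\ge\cdots$ denote singular values. The Euclidean space of symmetric $d\times d$ matrices is $\Sy^d$. The identity matrix is $I$, the identity operator on a space of matrices is $\Id$, and $W^*$ is the adjoint of an operator $W$.

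\section{The Bayes risk}

If $\beta\sim N(0,B)$, then given $X$ the response is $N(0,XBX^T+\sigma^2I)$. A change in $\sigma^2$ can thus be hidden by a change of $B$ in a direction $\Delta$ that solves $X\Delta X^T=I$. This is the argument of \citet{Azriel}. Under partial conditioning, the same $\Delta$ has to solve the equation approximately throughout a reference set.

\begin{lemma}\label{lem:bayes}
Suppose that $a\ge1$ and $\Delta\in\Sy^p$ satisfy $\|\Delta\|_*\le a$, and $\|X\Delta X^T-I\|\le a$ for $Q$-almost every $X$. Then $R(Q)\ge 1/(2560a^2)$.
\end{lemma}

The least favourable ancillary is the index of an approximate solution in a fixed list of matrices. There are $n(n+1)/2$ scalar equations, so a list of length $M$ can reduce the error in each of them by a factor of about $M^{2/n^2}$. This leads to the lower bound of Theorem \ref{thm:main}.

A much shorter list defeats an estimator that is chosen without regard to the ancillary.

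\begin{theorem}\label{thm:ignore}
Let $\gamma>1$. There are constants $k,K,n_0$ depending only on $\gamma$ with the following property. If $n\ge n_0$ and $p\ge\gamma n$, then for every estimator $\hat\sigma^2(X,Y)$ there is an ancillary $C$ with $M$ values, $\log M\le K(1+n^2/p)$, such that
\[
\E\left[\sup_{\theta\in\Theta}\E_\theta\{(\hat\sigma^2-\sigma^2)^2\mid C\}\right]\ge k .
\]
\end{theorem}

For the same ancillary, Theorem \ref{thm:main} gives $R(C)\le Kp/n^2$. In particular, the upper bound of Theorem \ref{thm:main} cannot be obtained from a concentration inequality for any single estimator.

\section{A quadratic estimate for a general design distribution}

Consider estimators $Y^TAY$, where $A=A(X)\in\Sy^n$ and $\tr A=1$. Given $X$, the mean squared error is
\begin{equation}\label{eq:mse}
\langle X^TAX,\beta\beta^T\rangle^2+4\sigma^2\|AX\beta\|^2+2\sigma^4\|A\|^2 .
\end{equation}
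Let $\mathcal T$ be the compact convex set of pairs $\tau=(T,B)$, where $T$ is a positive semidefinite operator on $\Sy^p$, $B$ is a positive semidefinite $p\times p$ matrix, and both have trace at most one. They play the roles of the fourth and second moments of a prior for $\beta$. Define
\[
V_X(A,\tau)=\|A\|^2+\langle X^TAX,T(X^TAX)\rangle+4\,\tr(AXBX^TA),\qquad v_X(\tau)=\min_{\tr A=1}V_X(A,\tau),
\]
and let $A_X(\tau)$ be the unique minimizer. For a design distribution $Q$, choose $\tau_Q$ to maximize the concave function $\tau\mapsto \E_Q\{v_X(\tau)\}$ over $\mathcal T$, and put
\[
\hat\sigma_Q^2=Y^TA_X(\tau_Q)Y .
\]
The distribution of the design enters only through $\tau_Q$.

\begin{lemma}\label{lem:saddle}
If $\E_Q\|X\|^4<\infty$, then $\tau_Q$ exists and
$\sup_{\theta\in\Theta}\E_{Q,\theta}(\hat\sigma_Q^2-\sigma^2)^2\le 2\,\E_Q\{v_X(\tau_Q)\}$.
\end{lemma}

It is therefore enough to control $v_X(\tau)$ for one $\tau$ at a time. The quantity $J_X(\tau)=1/v_X(\tau)$ may be viewed as the information about $\sigma^2$. The next lemma is the main step of the paper.

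\begin{lemma}\label{lem:tail}
There is an absolute constant $K$ such that for $4\le n\le p\le n^2$, every $\tau\in\mathcal T$ and every $\eta\in(0,1]$,
\[
\Gamma\left\{X: J_X(\tau)\le \eta^2n^2/p\right\}\le K^{n^2}\eta^{n(n-1)/2}.
\]
\end{lemma}

The exceptional set is so small that it remains negligible after a drastic change of measure.

\begin{theorem}\label{thm:law}
Let $4\le n\le p\le n^2$, $q=n(n-2)/4$ and $q'=q/(q-1)$. Let $Q$ be any distribution on $n\times p$ matrices whose R\'enyi divergence of order $q'$ from $\Gamma$,
\[
\mathcal D(Q)=\frac{1}{q'-1}\log \int\left(\frac{dQ}{d\Gamma}\right)^{q'}d\Gamma,
\]
is finite. Then for all $\beta\in\mathbb R^p$ and $\sigma^2\ge0$, with an absolute constant $K$,
\[
\E_{Q,\theta}(\hat\sigma^2_Q-\sigma^2)^2\le K\,\frac{p}{n^2}\,e^{\mathcal D(Q)/q}\,(\|\beta\|^2+\sigma^2)^2 .
\]
\end{theorem}

For $Q=\Gamma$ this is the order of the variance of Dicker's estimator, and the order is unchanged as long as $\mathcal D(Q)=O(n^2)$. For an ancillary, $\mathcal D(Q_c)=-\log\pr(C=c)$. Hence, for {\em every} value $c$ of positive probability,
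\begin{equation}\label{eq:cell}
\sup_{\theta\in\Theta}\E_\theta\{(\hat\sigma^2_{Q_c}-\sigma^2)^2\mid C=c\}\le K\frac{p}{n^2}\,\pr(C=c)^{-1/q}.
\end{equation}
If $b_c$ denotes the right-hand side, the interval $\hat\sigma^2_{Q_c}\pm(b_c/\alpha)^{1/2}$ has conditional coverage at least $1-\alpha$ for every $c$ and every $\theta\in\Theta$. Averaging \eqref{eq:cell} over $c$ gives the upper bound of Theorem \ref{thm:main}.

Theorem \ref{thm:law} also has a consequence in which the normal distribution does not appear.

\begin{corollary}\label{cor:density}
Let $n\le p\le Ln$. Suppose that $Q$ has a Lebesgue density bounded by $L^{np}$ and that $\|X\|^2\le Lnp$ almost surely. Then $R(Q)\le K/n$, where $K$ depends only on $L$.
\end{corollary}

For example, $X$ may be any random matrix with bounded entries, with arbitrary dependence within and between rows, to which independent uniform errors of a fixed small width are added.

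Discrete designs, such as genotype matrices, have no density. The threshold of $n^2$ bits holds for them as well.

\begin{theorem}\label{thm:subg}
Let $n\le p\le Ln$, and let the entries of $X$ be independent, with mean zero, variance one and sub-Gaussian norm at most $L$. There are $k,K>0$ depending only on $L$ such that $R(C)\le K/n$ for every ancillary with at most $e^{kn^2}$ values.
\end{theorem}

The order $n^2$ cannot be improved. If the entries have a fixed distribution on a finite set and $p/n\to\gamma>1$, then $C=X$ has $O(n^2)$ bits. Take $\Delta=X^T(XX^T)^{-2}X$ in Lemma \ref{lem:bayes}. Its nuclear norm is $\tr(XX^T)^{-1}$, which is bounded with probability tending to one \citep{Bai}, so $R(C)$ stays away from zero.

\section{Discussion}

\citet{Azriel} separated two parts of the conditionality principle: that inference should be conditional, and that the distribution of the ancillary should be ignored. The results above show that the two parts fare very differently. When $p/n\to\gamma>1$, the first can be followed very far. Any $O(n^2)$ bits of the design can be held fixed at the cost of a constant factor. The second is the one that has to be given up, since an estimator that disregards the conditional distribution of the design may fail after $O(n)$ bits.

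The second interpretation of $R(C)$ is relevant to heritability studies, where effect sizes may depend on features of the genotype matrix. Theorem \ref{thm:subg} says that, for independent standardized genotypes, root-$n$ estimation of $\sigma^2$ is possible under any form of such dependence, provided that it acts through a specified summary of at most $kn^2$ bits.

The condition $\gamma>1$ is needed in the lower bound because $\beta$ is bounded. If $p=n$, then by the quarter-circle law the smallest $\epsilon n$ singular values of $X$ are $O(\epsilon\sqrt n)$. The average squared coordinate of $Y$ along the corresponding singular vectors then has conditional bias $O(\epsilon)$ and vanishing variance, for any fixed $\epsilon>0$.

Theorem \ref{thm:main} concerns the least favourable ancillary of a given size, and particular ancillaries can be much less harmful. The constants were not optimized, and it is left open whether conditioning on $o(n^2)$ bits also preserves the leading constant of the risk. Finally, computing $\tau_Q$ is a concave maximization in about $p^4$ variables. No numerical study was made, and a cheaper construction would be needed in practice.

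\section{Proofs}

The following standard facts are used.
\begin{itemize}
\item[(F1)] Singular values satisfy $s_{i+j-1}(A+B)\le s_i(A)+s_j(B)$, $s_{i+j-1}(AB)\le s_i(A)s_j(B)$ and $\prod_{j\le r}s_j(AB)\le\prod_{j\le r}s_j(A)s_j(B)$. They do not increase on passing to a submatrix \citep[Chapter 3]{Horn}.
\item[(F2)] If $W=W_1+\cdots+W_l$, then $\det(\Id+W^*W)\le\prod_j\det(\Id+lW_j^*W_j)$. Indeed, $W^*W\preceq l\sum_jW_j^*W_j$, and $\log\det(\Id+\cdot)$ is increasing and subadditive on positive semidefinite operators.
\item[(F3)] If $\zeta$ is standard normal and $S=-S$, then
\[
\pr(\zeta\in h+S)=e^{-\|h\|^2/2}\E\{\cosh\langle h,\zeta\rangle\,1_S(\zeta)\}\ge e^{-\|h\|^2/2}\pr(\zeta\in S).
\]
\end{itemize}

\subsection*{Proof of Lemma \ref{lem:bayes}}

Let $\delta=1/(16a)$, and let $\Delta_+$ and $\Delta_-$ be the positive and negative parts of $\Delta$. Consider the priors
\[
\beta\sim N(0,\delta\Delta_+),\ \sigma^2=1/2;\qquad \beta\sim N(0,\delta\Delta_-),\ \sigma^2=1/2+\delta .
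\]
Given $X$, the response is centred normal with covariances $\Sigma_0,\Sigma_1\succeq I/2$, and $\Sigma_0-\Sigma_1=\delta(X\Delta X^T-I)$. The sum of the two Kullback--Leibler divergences is
\[
\tfrac12\tr\{\Sigma_1^{-1}(\Sigma_0-\Sigma_1)\Sigma_0^{-1}(\Sigma_0-\Sigma_1)\}\le 2\delta^2a^2 .
\]
By Pinsker's inequality, the total variation distance between the two distributions of $(X,Y)$ is at most $1/16$. By Markov's inequality, the two prior probabilities of $\|\beta\|>1$ sum to at most $\delta\|\Delta\|_*\le1/16$. After conditioning the priors on $\Theta$, the distance is therefore at most $1/8$. The Bayes risk under their equal mixture is at least $(\delta/2)^2(1-1/8)/2\ge\delta^2/10$.

\subsection*{Proof of the lower bound in Theorem \ref{thm:main}}

In this proof and the next, constants depend on $\gamma$. Let $\kappa=(1-\gamma^{-1/2})^2/4$ and
\[
\mathcal X=\{X:\ \kappa pI\preceq XX^T\preceq 9pI,\ \ \|XX^T-pI\|\le3n\sqrt p\}.
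\]
All singular values of $X$ are within $\sqrt n+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ \citep[Corollary 5.35]{Vershynin}. Take $u=\sqrt{\kappa p}$. Since also $\E\|XX^T-pI\|^2=n(n+1)p$, we have $\Gamma(\mathcal X)\ge1/2$ for $n\ge n_0$.

The random coding argument is as follows. Suppose that a random object $H$ {\em matches} each fixed $X\in\mathcal X$, in some specified sense, with probability at least $1/(M-1)$. Then one of $M-1$ independent copies matches $X$ with probability at least $1-e^{-1}$. By Fubini's theorem there are fixed $H_1,\ldots,H_{M-1}$ that together match a subset of $\mathcal X$ of probability at least $1/4$. On this subset let $C$ be the first matching index, and elsewhere let $C=M$. Then
\begin{equation}\label{eq:code}
\pr(C<M)\ge1/4,\qquad H_c\text{ matches }X\text{ whenever }C(X)=c<M .
\end{equation}

Let $N_1=n(n+1)/2$ and $\rho\in(0,1]$, and let $\sqrt p\,H$ be standard normal on $\Sy^p$. Say that $H$ matches $X$ if
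\begin{equation}\label{eq:match}
\|XHX^T-(pI-XX^T)\|\le\rho n\sqrt p,\qquad \|H\|\le(2+4/\kappa)\sqrt p .
\end{equation}
Fix $X\in\mathcal X$. The matrix $XHX^T$ is centred normal on $\Sy^n$. Its covariance operator is $A\mapsto XX^TAXX^T/p$, with eigenvalues in $[\kappa^2p,81p]$. The ball in the first condition of \eqref{eq:match} lies within distance $4n\sqrt p$ of the origin, and it contains a cube of side $\rho\sqrt p$. Its probability is thus at least
\[
(\rho\sqrt p)^{N_1}(162\pi p)^{-N_1/2}e^{-8n^2/\kappa^2}.
\]
Let $P$ be the projection on the row space of $X$. Under the first condition, $\|PHP\|\le\|XHX^T\|/(\kappa p)\le4\sqrt p/\kappa$. The matrix $H-PHP$ is independent of $XHX^T$ and has expected squared norm at most $p$, so its norm is at most $2\sqrt p$ with probability at least $3/4$. Hence $H$ matches $X$ with probability at least $(k_1\rho)^{N_1}$, for a constant $k_1\in(0,1)$.

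Suppose that $M-1\ge k_1^{-N_1}$, and take $\rho=(M-1)^{-1/N_1}/k_1$, so that \eqref{eq:code} holds. For $c<M$, the matrix $\Delta_c=(I+H_c)/p$ satisfies, on $\{C=c\}$,
\[
\|\Delta_c\|_*\le1+\|H_c\|/\sqrt p\le K,\qquad \|X\Delta_cX^T-I\|\le\rho n/\sqrt p .
\]
Lemma \ref{lem:bayes} now gives
\begin{equation}\label{eq:low}
\bar R(n,p,M)\ge k\min\{1,(p/n^2)M^{2/N_1}\}.
\end{equation}
If $M-1<k_1^{-N_1}$, then $M^{2/N_1}\le K$. In this case \eqref{eq:low} follows from $R(\Gamma)\ge\Gamma(\mathcal X)R\{\Gamma(\cdot\mid\mathcal X)\}$ and Lemma \ref{lem:bayes} with $\Delta=I/p$.

Finally, let $x=\min(M^{4/n^2},n)$. Then $M^{2/N_1}\ge x^{n/(n+1)}\ge x/2$, and $\min(1,px/n^2)=r(n,p,M)$ because $p\ge n$.

\subsection*{Proof of Theorem \ref{thm:ignore}}

Let $\delta=\kappa/36$. For $X\in\mathcal X$ put
\[
B_X=(\delta/p)(2I-P)+\delta X^T(XX^T)^{-2}X ,
\]
and let $\pi_X$ be the equal mixture of the priors
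\[
\beta\sim N(0,B_X),\ \sigma^2=1/2;\qquad \beta\sim N(0,\delta I/p),\ \sigma^2=1/2+\delta .
\]
Under both, $Y\sim N\{0,\delta XX^T/p+(1/2+\delta)I\}$ given $X$. Therefore $h_X(\theta)=\pr_\theta(|\hat\sigma^2-\sigma^2|\ge\delta/2\mid X)$ has $\pi_X$-mean at least $1/2$, which implies $\pi_X(h_X\ge1/4)\ge1/3$. Both prior covariances have trace at most $3\delta/\kappa=1/12$, so $\pi_X(\Theta)\ge11/12$. Thus $\Theta_X=\{\theta\in\Theta:h_X(\theta)\ge1/4\}$ satisfies $\pi_X(\Theta_X)\ge1/4$.

Define $\pi$ like $\pi_X$, with $2\delta I/p$ in place of $B_X$; it does not depend on $X$. Let $g_1,\ldots,g_n\in[\kappa,9]$ be the eigenvalues of $XX^T/p$. The eigenvalues of $pB_X/(2\delta)$ are $\lambda_j=(1+1/g_j)/2$, together with $p-n$ ones. Hence
\[
{\rm KL}(\pi_X,\pi)\le\sum_j(\lambda_j-1-\log\lambda_j)\le K\sum_j(g_j-1)^2\le Kn^2/p .
\]
Since ${\rm KL}(\pi_X,\pi)\ge\pi_X(\Theta_X)\log\{1/\pi(\Theta_X)\}-\log2$, it follows that $\pi(\Theta_X)\ge\exp\{-K(1+n^2/p)\}$.

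Apply \eqref{eq:code} to the random object $\theta\sim\pi$, which matches $X$ when $\theta\in\Theta_X$. This requires only $\log M\le K(1+n^2/p)$. For $c<M$, the risk at $\theta_c$ given $C=c$ is at least $\delta^2/16$. The theorem follows with $k=\delta^2/64$.

\subsection*{Proof of Lemma \ref{lem:saddle}}

The form $V_X(\cdot,\tau)$ is positive definite, with coefficients continuous in $(X,\tau)$ and affine in $\tau$. So $A_X(\tau)$ and $v_X(\tau)$ are continuous. Since $v_X(\tau)\le V_X(I/n,\tau)\le K(1+\|X\|^4)$, the function $f(\tau)=\E_Q\{v_X(\tau)\}$ is continuous and attains its maximum.

Fix $\tau\in\mathcal T$. For $h\in(0,1)$ let $\tau_h=(1-h)\tau_Q+h\tau$ and $A_h=A_X(\tau_h)$. Then
\[
f(\tau_Q)\ge f(\tau_h)=(1-h)\E_QV_X(A_h,\tau_Q)+h\E_QV_X(A_h,\tau)\ge(1-h)f(\tau_Q)+h\E_QV_X(A_h,\tau).
\]
Thus $\E_QV_X(A_h,\tau)\le f(\tau_Q)$. Letting $h\to0$, Fatou's lemma gives $\E_QV_X\{A_X(\tau_Q),\tau\}\le f(\tau_Q)$. For $\theta\in\Theta$ take $B=\beta\beta^T$ and $T=\langle B,\cdot\rangle B$. Then $\tau\in\mathcal T$, and \eqref{eq:mse} is at most $2V_X(A,\tau)$.

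\subsection*{Proof of Lemma \ref{lem:tail}}

Fix $\tau=(T,B)$ and write $J_X=J_X(\tau)$ and $N=n(n-1)/2$. All constants are absolute. For $\xi=(\xi_1,\xi_2)\in\Xi=\Sy^p\times\mathbb R^{p\times n}$, let $\Delta_\xi=T^{1/2}\xi_1$ and $D_\xi=B^{1/2}\xi_2$, and define the linear maps
\[
W_X\xi=X\Delta_\xi X^T+XD_\xi+D_\xi^TX^T,\qquad \bar W_X\xi=(X\Delta_\xi X^T,\ XD_\xi)\in\Sy^n\times\mathbb R^{n\times n}.
\]
Note that $\|W_X\xi\|\le\sqrt5\|\bar W_X\xi\|$, that $\bar W_X$ has rank at most $2n^2$, and that $\|D_\xi\|_*\le\|B^{1/2}\|\|\xi_2\|\le\|\xi\|$. We have $V_X(A,\tau)=\|A\|^2+\|W_X^*A\|^2$, and therefore
\begin{equation}\label{eq:dual}
J_X=\langle I,(\Id+W_XW_X^*)^{-1}I\rangle=\min_{\xi\in\Xi}\left(\|W_X\xi-I\|^2+\|\xi\|^2\right).
\end{equation}
Let $\xi_X$ be the minimizer. For $F=X\Delta_\xi+D_\xi^T$ we have
\begin{equation}\label{eq:F}
FX^T-I=\{(W_X\xi-I)-XD_{\xi-\xi_X}\}-XD_{\xi_X}.
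\end{equation}

Let $t=\eta^2n^2/p$. For $z\ge1$ write $\omega=\eta\sqrt z$ and $m=21\omega^{2/3}n$. For fixed $\xi$, let $\mathcal E_z(\xi)$ be the set of $X$ such that
\[
\|X\|^2\le znp,\qquad \|W_X\xi-I\|\le6\sqrt t,\qquad FX^T-I\text{ has at most $m$ singular values above }1/2 .
\]
Finally, let
\[
\varphi(X)=\det(\Id+\bar W_X^*\bar W_X),\qquad Z(X)=\max\{\varphi(X)^{1/n^2},\ \|X\|^2/(np)\}\ge1,
\]
and let $\zeta$ be standard normal on $\Xi$.

Step 1 replaces $\xi_X$ by a random point that does not depend on $X$, using the link between normal small balls and covering \citep{Kuelbs}. Step 2 treats a fixed point. Step 3 bounds the cost of the replacement, and Step 4 combines the three.

\medskip\noindent{\em Step 1. If $J_X\le t$ and $Z(X)\le z$, then $\xi=\sqrt t\,\zeta/n$ satisfies}
\begin{equation}\label{eq:step1}
\pr_\zeta\{X\in\mathcal E_z(\xi)\}\ge\tfrac12(ez)^{-n^2/2}.
\end{equation}

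Tilt the distribution of $\zeta$ by $\exp(-\|\bar W_X\zeta\|^2/2)$. This factor is at most one and has mean $\varphi(X)^{-1/2}$. The tilted distribution is normal with covariance $(\Id+\bar W_X^*\bar W_X)^{-1}$, and under it the mean of $\|\bar W_X\zeta\|^2$ is at most the rank of $\bar W_X$. By Markov's inequality for the tilted distribution,
\[
\pr(\|\bar W_X\zeta\|\le2n)\ge\tfrac12\varphi(X)^{-1/2}\ge\tfrac12z^{-n^2/2}.
\]
By \eqref{eq:dual}, $\|\xi_X\|\le\sqrt t$. So by (F3), the event $\|\bar W_X(\xi-\xi_X)\|\le2\sqrt t$ has probability at least the right-hand side of \eqref{eq:step1}.

On this event $\|W_X\xi-I\|\le(1+2\sqrt5)\sqrt t\le6\sqrt t$. The matrix in braces in \eqref{eq:F} then has norm at most $8\sqrt t\le8\eta\sqrt n$. Also $s_j(X)\le(znp/j)^{1/2}$ and $s_j(D_{\xi_X})\le\sqrt t/j$. If $3j-2\le n$, then by (F1),
\[
s_{3j-2}(FX^T-I)\le8\eta(n/j)^{1/2}+\omega(n/j)^{3/2}\le9\omega(n/j)^{3/2}.
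\]
For $j=\lceil7\omega^{2/3}n\rceil$ the right-hand side is less than $1/2$. Hence at most $3j-3\le m$ singular values exceed $1/2$, and this is trivially true also when $3j-2>n$. Thus $X\in\mathcal E_z(\xi)$.

\medskip\noindent{\em Step 2. For fixed $\xi$ and $X_0$, and $G\sim\Gamma$,}
\begin{equation}\label{eq:step2}
\pr\{X_0+G/\sqrt3\in\mathcal E_z(\xi)\}\le e^{41n^2}\omega^N .
\end{equation}

We may assume $\omega\le1$. Let $X=X_0+G/\sqrt3$, with rows $x_i^T$, and let $d_i$ be the columns of $D_\xi$. Let $X_i$ and $F_i$ consist of the first $i$ rows of $X$ and $F$; note that $F_i$ is a function of $X_i$. For $1\le i<n$, the first $i$ entries of row $i+1$ of $W_X\xi$ form the vector
\begin{equation}\label{eq:u}
u_i=F_ix_{i+1}+X_id_{i+1}.
\end{equation}
Given $X_i$, it is normal with covariance $F_iF_i^T/3$. Whatever its mean is,
\begin{equation}\label{eq:laplace}
\E\left\{\exp\left(-\frac{3p}{2\eta^2}\|u_i\|^2\right)\Bigm| X_i\right\}\le\det\left(I+\frac p{\eta^2}F_iF_i^T\right)^{-1/2}.
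\end{equation}
Let $\mathcal H_i$ be the event that $\|X_i\|^2\le znp$ and $F_iX_i^T-I$ has at most $m$ singular values above $1/2$. It is determined by $X_i$, and by (F1) it contains $\mathcal E_z(\xi)$.

Let $r=i-\lfloor m\rfloor$, and suppose first that $r\ge1$. On $\mathcal H_i$ we have $s_r(F_iX_i^T)\ge1/2$. By (F1) and the inequality of arithmetic and geometric means,
\[
2^{-r}\le\prod_{j\le r}s_j(F_i)s_j(X_i)\le(znp/r)^{r/2}\prod_{j\le r}s_j(F_i)\le(zp)^{r/2}e^{n/2}\prod_{j\le r}s_j(F_i).
\]
So on $\mathcal H_i$ the right-hand side of \eqref{eq:laplace} is at most
\[
\prod_{j\le r}\frac{\eta}{\sqrt p\,s_j(F_i)}\le(2\omega)^re^{n/2}\le(2\sqrt e)^n\omega^{i-m}\le e^{14n}\omega^i .
\]
The last inequality uses $\omega^{2/3}\log(1/\omega)\le3/(2e)$, which gives $\omega^{-m}\le e^{12n}$. If $r\le0$ the same final bound holds, because then $\omega^{i-m}\ge1$. Conditioning successively on $X_{n-1},\ldots,X_1$,
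\[
\E\prod_{i=1}^{n-1}1_{\mathcal H_i}\exp\left(-\frac{3p}{2\eta^2}\|u_i\|^2\right)\le e^{14n^2}\omega^N .
\]
On $\mathcal E_z(\xi)$ we have $\sum_i\|u_i\|^2\le\|W_X\xi-I\|^2/2\le18t$, so the product is at least $e^{-27n^2}$. This proves \eqref{eq:step2}.

\medskip\noindent{\em Step 3. If $U\sim\Gamma$, then}
\begin{equation}\label{eq:step3}
\E\{Z(U)^{6n^2}\}\le K^{n^2}.
\end{equation}

In this step write $\Delta=\Delta_\zeta$, so that $\E_\zeta\|\Delta\|^2=\tr T\le1$. Define
\[
a(U)=\E_\zeta\|U\Delta U^T-(\tr\Delta)I\|^2+n\,\E_\zeta\|U\Delta\|^2+n\|UB^{1/2}\|^2 .
\]
The three terms have expectations at most $n(n+1)$, $n^2$ and $n^2$. So the closed set $\{a\le8n^2\}$ has probability at least $1/2$. By the Gaussian isoperimetric inequality \citep{Ledoux}, the distance $d$ from $U$ to this set satisfies $\pr(d>u)\le e^{-u^2/2}$.

Write $U=U_0+H$ with $a(U_0)\le8n^2$ and $\|H\|=d$. Let
\[
S=I+HH^T/n,\qquad \tilde H=S^{-1/2}H,\qquad \tilde U=S^{-1/2}U=S^{-1/2}U_0+\tilde H .
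\]
Then $\|S^{-1/2}\|_{op}\le1$, $\|\tilde H\|_{op}\le\sqrt n$ and $\det S\le(1+d^2/n^2)^n$. We have $\bar W_U=\Lambda\bar W_{\tilde U}$, where $\Lambda(A_1,A_2)=(S^{1/2}A_1S^{1/2},S^{1/2}A_2)$. The operator $\Lambda$ is self-adjoint, $\Lambda\succeq\Id$, and $\det\Lambda^2=(\det S)^{2n+1}$. Therefore
\[
\varphi(U)=\det(\Lambda^2)\det(\Lambda^{-2}+\bar W_{\tilde U}\bar W_{\tilde U}^*)\le(1+d^2/n^2)^{3n^2}\varphi(\tilde U).
\]

Next write $\bar W_{\tilde U}=W_1+W_2$, where $W_1\zeta=((\tr\Delta)S^{-1},0)$. The map $W_1$ has rank at most one, and $\tr(W_1^*W_1)=\E_\zeta\|W_1\zeta\|^2\le pn\le n^3$. Expanding $\tilde U\Delta\tilde U^T$ shows that the first component of $W_2\zeta$ has norm at most
\[
\|U_0\Delta U_0^T-(\tr\Delta)I\|+2\sqrt n\|U_0\Delta\|+n\|\Delta\| .
\]
The second component has expected squared norm $n\|\tilde UB^{1/2}\|^2\le2n\|U_0B^{1/2}\|^2+2n^2$. Since $a(U_0)\le8n^2$, it follows that $\tr(W_2^*W_2)\le Kn^2$. By (F2), $\varphi(\tilde U)\le(1+2n^3)e^{2Kn^2}$. Altogether,
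\[
Z(U)\le K(1+d^2/n^2)^3+\|U\|^2/(np).
\]
For $l\ge1$, the $L^l$ norms of $d$ and $\|U\|$ are at most $K\sqrt l$ and $\sqrt{np}+K\sqrt l$. Taking $l=36n^2$ and using $p\ge n$ gives \eqref{eq:step3}.

\medskip\noindent{\em Step 4. Conclusion.}

Write $X=(G_1+G_2+G_3)/\sqrt3$, with $G_1,G_2,G_3\sim\Gamma$ independent. Let $U_1,\ldots,U_6$ be the matrices $G_a$ and $G_{ab}=(G_a+G_b)/\sqrt2$, $a<b$. Each has distribution $\Gamma$ and involves at most two of the three summands. We have
\[
X\Delta X^T=\frac23\sum_{a<b}G_{ab}\Delta G_{ab}^T-\frac13\sum_aG_a\Delta G_a^T,\qquad XD=\frac1{\sqrt3}\sum_aG_aD .
\]
Thus $\bar W_X=\sum_{j=1}^6\Lambda_j\bar W_{U_j}$, where each $\Lambda_j$ is a contraction. By (F2) and the bound on the ranks, $\varphi(X)\le6^{12n^2}\prod_j\varphi(U_j)$. Also $\|X\|^2\le3\max_a\|G_a\|^2$. Hence
\[
Z(X)\le6^{12}\max_jZ(U_j)^6 .
\]
For each $j$, condition on two summands that determine $U_j$, and apply \eqref{eq:step2} to the third. Together with \eqref{eq:step3} and Markov's inequality, this gives, for every fixed $\xi$,
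\[
\pr\{X\in\mathcal E_z(\xi),\ Z(X)\ge z/2\}\le\sum_{j=1}^6e^{41n^2}(\eta\sqrt z)^N\,\pr\{Z(U_j)^6\ge6^{-12}z/2\}\le K^{n^2}\eta^Nz^{-3n^2/4}.
\]
Integrating over $\xi=\sqrt t\,\zeta/n$ and using \eqref{eq:step1},
\[
\pr\{J_X\le t,\ z/2\le Z(X)<z\}\le2(ez)^{n^2/2}K^{n^2}\eta^Nz^{-3n^2/4}.
\]
Summing over $z=2,4,8,\ldots$ proves the lemma.

\subsection*{Proof of Theorem \ref{thm:law}}

The estimator is quadratic in $Y$, so by scaling it is enough to consider $\|\beta\|^2+\sigma^2=1$. The norm of $dQ/d\Gamma$ in $L^{q'}(\Gamma)$ is $e^{\mathcal D(Q)/q}$. In particular $\E_Q\|X\|^4<\infty$, by H\"older's inequality.

Let $w(X)=n^2v_X(\tau_Q)/p$. Lemma \ref{lem:tail} gives $\Gamma(w\ge x)\le K^{n^2}x^{-n(n-1)/4}$ for $x\ge1$. Since $n(n-1)/4-q=n/4$,
\[
\E_\Gamma(w^q)\le1+qK^{n^2}\int_1^\infty x^{-1-n/4}\,dx\le1+nK^{n^2}.
\]
As $q\ge n^2/8$, the norm of $w$ in $L^q(\Gamma)$ is bounded by an absolute constant. By H\"older's inequality, $\E_Q(w)\le Ke^{\mathcal D(Q)/q}$. Lemma \ref{lem:saddle} completes the proof.

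\subsection*{Proof of the upper bound in Theorem \ref{thm:main}, and of Corollary \ref{cor:density}}

Let $x=M^{4/n^2}$. If $p>n^2$ or $x>n$, then $r(n,p,M)=1$ and there is nothing to prove. Otherwise, by \eqref{eq:cell} and concavity,
\[
R(C)\le K\frac p{n^2}\sum_c\pr(C=c)^{1-1/q}\le K\frac p{n^2}M^{1/q}=K\frac p{n^2}\,x^{1+2/(n-2)}\le4K\frac p{n^2}\,x .
\]

For the corollary we may assume $n\ge\max(4,L)$. The assumptions give $dQ/d\Gamma\le(\sqrt{2\pi}Le^{L/2})^{np}$. So $\mathcal D(Q)\le np\log(\sqrt{2\pi}Le^{L/2})$, and $np/q\le8L$. Now apply Theorem \ref{thm:law}.

\subsection*{Proof of Theorem \ref{thm:subg}}

Constants now depend on $L$, and we may assume that $n$ is large. Two results of \citet[Theorem 3.2 and Corollary 2.4]{RV} are used. First, $\mathcal O=\{\|X\|_{op}\le K_0\sqrt n\}$ has probability at least $1-2e^{-n}$, for a constant $K_0$. Second, if $x^T$ is a row of $X$ and $P$ is a fixed matrix with at least $n/4$ rows, which are orthonormal, then
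\begin{equation}\label{eq:RV}
\pr(\|Px-y\|<\sqrt n/4)\le2e^{-k_0n}\quad\text{for every }y .
\end{equation}

We claim that for a small constant $\eta>0$ and every $\tau\in\mathcal T$,
\begin{equation}\label{eq:claim}
\pr\{\mathcal O,\ J_X(\tau)\le\eta^2n\}\le e^{-k_0n^2/8}.
\end{equation}
The notation of \eqref{eq:dual}, \eqref{eq:F} and \eqref{eq:u} is kept, and the constants $K$ in the proof of \eqref{eq:claim} do not depend on $\eta$.

Fix $X$ in the event of \eqref{eq:claim}, and let $\xi=(\eta/n)^{1/2}\zeta$. We have $\E_\zeta\|\bar W_X\zeta\|^2\le\|X\|_{op}^4+n\|X\|_{op}^2\le Kn^2$ and $\|\xi_X\|^2\le\eta^2n$. By Markov's inequality and (F3), $\|\bar W_X(\xi-\xi_X)\|^2\le K\eta n$ with probability at least $e^{-\eta n^2/2}/2$. When this happens, \eqref{eq:F} and $\|XD_{\xi_X}\|_*\le K_0\eta n$ give
\begin{equation}\label{eq:event}
X\in\mathcal O,\qquad \sum_i\|u_i\|^2\le K\eta n,\qquad \|FX^T-I\|_*\le K\sqrt\eta\,n .
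\end{equation}

Now fix $\xi$ and let $X$ be random. Call an index $i$ {\em exceptional} if $F_i$ has at least $n/4$ singular values that are at least $1/(2K_0\sqrt n)$, and yet $\|u_i\|<1/(8K_0)$. Given $X_i$, this has probability at most $2e^{-k_0n}$. To see this, apply \eqref{eq:RV} with $P$ formed from the corresponding right singular vectors of $F_i$.

For small $\eta$, \eqref{eq:event} implies that $FX^T-I$ has at most $n/4$ singular values above $1/2$. The condition on $F_i$ then holds for all $i\ge n/2$. Also, at most $n/8$ indices have $\|u_i\|\ge1/(8K_0)$. So at least $n/4$ indices are exceptional. By a union bound over sets of indices and successive conditioning, \eqref{eq:event} has probability at most $4^ne^{-k_0n^2/4}$. By Fubini's theorem, the probability in \eqref{eq:claim} is at most $2\cdot4^ne^{\eta n^2/2-k_0n^2/4}$. This proves \eqref{eq:claim} when $\eta\le k_0/8$ and $n$ is large.

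Finally, refine $C$ by the indicator of $\mathcal O$. Apply Lemma \ref{lem:saddle} to the distribution of $X$ given $\{C=c\}\cap\mathcal O$, and denote the maximizer by $\tau_c$. On $\mathcal O$ we have $v_X(\tau)\le V_X(I/n,\tau)\le Kn$. Therefore
\[
R(C)\le2e^{-n}+2\sum_c\E\{v_X(\tau_c)1_{\{C=c\}\cap\mathcal O}\}\le2e^{-n}+\frac2{\eta^2n}+KnMe^{-k_0n^2/8},
\]
which is at most $K/n$ if $\log M\le k_0n^2/16$.

\end{document}
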